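# When is the free-lunch effect in kernel density estimation uniform in the kernel order?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiplying a kernel $K$ by a polynomial of degree $q$, Mynbaev, Nadarajah, Withers and Aipenova obtained kernels of order $q$ with an arbitrarily small bias constant, a bounded variance constant and bounded higher-order terms. Their bounds depend on $q$. We find exactly when the bounds can be made independent of $q$. We assume that $K$ is a probability density with finite moments, is continuous and positive at zero, and has no thin spikes. Polynomials of degree $q+d_q$, followed by a change of scale, give uniform bounds if and only if $\Lambda_q/\Lambda_{d_q}$ is bounded, where $\Lambda_m$ is the upper left entry of the inverse of the $m$th moment matrix of $K$. The same condition is necessary and sufficient for attaining the pointwise minimax rate, over densities with a bounded $s$th derivative, with a constant independent of $q$. For all such $K$ the degree $(1+\varepsilon)q$ is enough. The degree $q$ is enough if and only if $K$ is not determined by its moments.

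Keywords: density estimation, bias, higher-order kernel, Christoffel function, moment problem

## 1. Introduction

A standard way to raise the order of a kernel $K$ is to multiply it by a polynomial:

$$(T_aK)(t)=\Big(\sum_{i=0}^{m}a_it^i\Big)K(t),\qquad a\in R^{m+1}.$$

See Lejeune and Sarda [1992], Berlinet [1993] and Withers and Nadarajah [2012]. Mynbaev et al. [2014, Theorems 2 and 3] took $m=q$ and proved what they named the *free-lunch effect*. The kernel $T_aK$ can be given order $q$ and an arbitrarily small constant $c_1$ in $bias=c_1h^q+o(h^q)$. The constant $c_2$ in $var=(c_2+O(h))/(nh)$, and the higher-order terms of both expansions, stay bounded as $c_1\to0$. Mynbaev and Martins-Filho [2016] let $c_1$ decrease with the bandwidth and obtained an $L_1$ bias of size $o(h^q)$.

In both papers $q$ is fixed, and all bounds depend on it. This matters when the smoothness of the density is unknown and one wants to take $q$ large. Kernels of infinite order do exist [Devroye, 1992], but their existence does not tell us what $T_a$ can produce from a given $K$. The behavior as $q\to\infty$ is known for special families. For example, the rescaled Gaussian-based and smooth polynomial kernels tend to the sinc kernel, which is not integrable [Wand and Schucany, 1990; Hansen, 2005].

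Our first purpose is to make the free-lunch effect uniform in $q$. We work under Assumption A below, which admits the uniform, Epanechnikov, normal, Laplace and logistic kernels. Polynomials of degree at most $(1+\varepsilon)q$ and a change of scale then give kernels of every order $q$ with three properties. The constant $c_1$ is as small as desired. The constant $c_2$ is no larger than that of $K$ itself. Each higher-order term is bounded independently of $q$. The order may therefore grow with the sample size at any speed, and for a density with bounded derivatives of all orders the bias is then $O(h^s)$ for every $s$.

Our second purpose is to find the degree that this requires. Under the same assumption, Theorem 2 gives a necessary and sufficient condition in terms of the moment matrices of $K$. If the condition fails, no choice of coefficients and bandwidths keeps the normalized worst-case mean squared error bounded in $q$. In particular, the original construction of degree $q$ is uniform exactly when the moment problem for $K$ is indeterminate. The necessity rests on Theorem 3, which shows that too low a degree leaves the sinc kernel as the only possible nonzero limit.

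Several tools come from earlier work. Berlinet [1993] identified higher-order kernels with reproducing kernels of polynomial spaces. Localized versions of these kernels are known for particular weights: see Petrushev and Xu [2005, 2008] for Jacobi and Hermite weights, and Lubinsky [2007] for de la Vallée Poussin means with exponential weights. Multiplication by a fast decreasing polynomial is a standard localization device [Ivanov and Totik, 1990; Danka and Totik, 2015]. Here we construct such polynomials for a general $K$, whose tails may have no regular rate of decay. Theorem 3 uses the universality theorem of Eichinger, Lukić and Simanek [2021] and extends its conclusion from the reproducing kernel to polynomials of higher degree. Dette and Zhigljavsky [2021] link determinacy to the variance of estimators in a different problem. To our knowledge, the criterion of Theorem 2 is new.

## 2. Main results

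We keep the notation of Mynbaev et al. [2014]. Thus $\alpha_j(L)=\int t^jL(t)dt$, $\beta_j(L)=\int|t^jL(t)|dt$, $A_m(K)=(\alpha_{i+j}(K))_{i,j=0}^m$ and

$$f_h(x,L)=\frac1{nh}\sum_{j=1}^nL\Big(\frac{x-X_j}h\Big),$$

where $X_1,\dots,X_n$ are i.i.d. with density $f$. Let $(S_\lambda L)(t)=L(t/\lambda)/\lambda$. The symbol $\|\cdot\|_p$ is the norm of $L_p(R)$.

Throughout, $K$ is a bounded probability density with finite moments of all orders. It is *determinate* if no other distribution on $R$ has the same moments, and *indeterminate* otherwise. Let $P_m$ be the space of polynomials of degree at most $m$, with the norm $\|r\|_K=(\int|r|^2K)^{1/2}$. Let $p_0,p_1,\dots$ be the orthonormal polynomials of $K$, with positive leading coefficients. Put

$$k_m(z,w)=\sum_{j=0}^mp_j(z)p_j(w),\qquad \Lambda_m=k_m(0,0)=\max\{|r(0)|^2:\ r\in P_m,\ \|r\|_K=1\}.\tag{1}$$

The number $\Lambda_m$ is the upper left entry of $A_m(K)^{-1}$. It does not change when $K$ is rescaled, and $1=\Lambda_0\le\Lambda_1\le\cdots$.

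As $c_1\to0$, the kernel of Mynbaev et al. [2014] tends to $K_q=k_q(\cdot,0)K$, and $c_2$ tends to $f(x)\alpha_0(K_q^2)$. The first theorem says when this limit is bounded in $q$.

**Theorem 1.** *Let $K$ be a bounded probability density with finite moments. If $K$ is indeterminate, then $\sup_q\alpha_0(K_q^2)<\infty$. If $K$ is determinate, then $\alpha_0(K_q^2)\to\infty$.*

One may try to compensate for this growth by rescaling the kernel or by raising the degree of the polynomial. For integers $q\ge1$ and $d\ge0$ we therefore define

$$\mathcal K(q,d)=\{L=S_\lambda T_aK:\ \lambda>0,\ a\in R^{q+d+1},\ \alpha_0(L)=1,\ \alpha_j(L)=0\text{ for }0<j<q\}.$$

**Assumption A.** *$K$ is a probability density with finite moments of all orders, and it is continuous and positive at $0$. There is $\gamma>0$ such that, for every $t$, one has $K\ge\gamma K(t)$ on at least one of the intervals $[t-\gamma,t]$ and $[t,t+\gamma]$.*

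The last condition excludes thin spikes. A bounded unimodal density satisfies it: move from $t$ towards the midpoint of an interval on which the density is bounded away from zero. So does a finite mixture of such densities: use the component that is largest at $t$.

Let $\mathcal F_s$ be the set of $s$ times continuously differentiable densities with $\|f\|_\infty\le1$ and $\|f^{(s)}\|_\infty\le1$. The pointwise minimax rate on this set is $n^{-2s/(2s+1)}$ [Tsybakov, 2009]. We measure the quality of a kernel, used with its best bandwidth, by

$$\mathcal E_s(L)=\limsup_{n\to\infty}\ n^{2s/(2s+1)}\inf_{h>0}\sup_{f\in\mathcal F_s}E\big(f_h(0,L)-f(0)\big)^2 .$$

The next theorem is our main result.

**Theorem 2.** *Let Assumption A hold and let $d_1,d_2,\dots$ be nonnegative integers. The following statements are equivalent.*

*(a) $\sup_q\Lambda_q/\Lambda_{d_q}<\infty$.*

*(b) For every $v>0$ there are kernels $L_{q,b}\in\mathcal K(q,d_q)$, defined for all $q\ge1$ and $|b|\le1$, such that*

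$$\alpha_q(L_{q,b})=b,\qquad \alpha_0(L_{q,b}^2)\le v,\qquad |L_{q,b}(t)|\le C_N(1+|t|)^{-N}\ \text{ for all }t\text{ and }N,\tag{2}$$

*where the constants $C_N$ do not depend on $q$ or $b$.*

*(c) For some integer $s\ge1$ there are $L_q\in\mathcal K(q,d_q)$ with $\sup_{q\ge s}\mathcal E_s(L_q)<\infty$.*

*(d) There are $L_q\in\mathcal K(q,d_q)$ with $\sup_q[\alpha_0(L_q^2)+\alpha_2(L_q^2)]<\infty$.*

*When these statements hold, the kernels $L_{q,0}$ satisfy (c) for every $s$.*

The numbers in (d) are the coefficients of $f(x)$ and $f''(x)h^2/2$ in the expansion of $nh\cdot var$. So if (a) fails, even these two terms cannot be controlled together. If (a) holds, we obtain the uniform free-lunch effect.

**Corollary 1.** *Let Assumption A and (a) hold, and let $L=L_{q,b}$. There are constants $C_s'$, independent of $q,b,f,x,h,n$, such that*

$$|Ef_h(x,L)-f(x)|\le C_s'\|f^{(s)}\|_\infty h^s,\qquad 1\le s\le q,\tag{3}$$

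$$\Big|Ef_h(x,L)-f(x)-\frac{f^{(q)}(x)}{q!}(-h)^qb\Big|\le C_{q+1}'\|f^{(q+1)}\|_\infty h^{q+1},\tag{4}$$

$$\big|nh\cdot var(f_h(x,L))-f(x)\alpha_0(L^2)\big|\le C_0'\big(\|f'\|_\infty+\|f\|_\infty^2\big)h,\tag{5}$$

*whenever the derivatives on the right exist and are bounded. In particular, let $q=q_n\to\infty$ at any speed, and let $f$ have bounded derivatives of all orders. Then the bias is $O(h^s)$ for every $s$ and the variance is at most $(vf(x)+O(h))/(nh)$. One may take $v=\alpha_0(K^2)$.*

**Corollary 2.** *Let Assumption A hold.*

*(i) For every $\varepsilon>0$, statements (a)–(d) hold with $d_q=\lfloor\varepsilon q\rfloor$.*

*(ii) If $d_q$ is bounded, in particular if $d_q=0$, they hold if and only if $K$ is indeterminate.*

**Remark 1.** Let $m=\lfloor d_q/2\rfloor$. Up to scale, $L_{q,0}$ equals $k_{q+m}(t,0)\psi_m(t)K(t)$. For indeterminate $K$ we take $\psi_m=1$. For determinate $K$, the polynomial $\psi_m$ is obtained from $k_m(t,0)/\Lambda_m$ by deleting zeros that roughly form a geometric progression.

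The last theorem describes what happens when (a) fails. We write $\mathrm{sinc}\,t=\sin(\pi t)/(\pi t)$.

**Theorem 3.** *Let Assumption A hold, and let $q$ run through a sequence along which $\Lambda_q/\Lambda_{d_q}\to\infty$. Let $M_q=T_aK$, with $a\in R^{q+d_q+1}$, be any kernels such that $\alpha_0(M_q)=1$ and $\alpha_j(M_q)=0$ for $0<j<q$. Put $G_q=S_{K(0)\Lambda_q}M_q$. Then, uniformly on bounded sets,*

$$G_q(t)=\mathrm{sinc}\,t+o(1+\|G_q\|_2).\tag{6}$$

*Consequently, $\liminf\alpha_0(M_q^2)/(K(0)\Lambda_q)\ge1$. For $M_q=K_q$ this ratio tends to $1$.*

**Remark 2.** For fixed $q$, Mynbaev et al. [2014] also allow kernels $K$ that change sign or have only finitely many moments. We do not treat a sign-changing $K$. Moments of all orders are needed for $K_q$ to be defined for every $q$.

## 3. Examples

By (1), if $K\ge c\tilde K$, then $\Lambda_m(K)\le\Lambda_m(\tilde K)/c$. Three classical cases therefore determine the growth of $\Lambda_m$ for the usual kernels.

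Let $u_j=4^{-j}\binom{2j}{j}\sim(\pi j)^{-1/2}$. The value of $p_{2j}(0)^2$ is $(4j+1)u_j^2$ for the uniform density on $[-1,1]$, $u_j$ for the standard normal density, and $u_j^2$ for the density $1/(2\cosh(\pi t/2))$. These are the Legendre, Hermite and Meixner–Pollaczek cases. The odd polynomials vanish at zero.

A compactly supported $K$ satisfying Assumption A lies between multiples of two centered uniform densities. After rescaling, the Laplace and logistic densities lie between multiples of $1/\cosh(\pi t/2)$. A density with $\int|\log K(t)|(1+t^2)^{-1}dt<\infty$ is indeterminate by Krein's theorem [Akhiezer, 1965]. Theorem 2 now gives the following table.

| Kernel $K$ | Order of $\Lambda_m$ | The effect is uniform in $q$ exactly when |
|---|---|---|
| Compactly supported, under Assumption A | $m$ | $\liminf d_q/q>0$ |
| Normal | $\sqrt m$ | $\liminf d_q/q>0$ |
| Laplace, logistic | $\log m$ | $\liminf \log(1+d_q)/\log q>0$ |
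| $c\exp(-\lvert t\rvert^\alpha)$, $0<\alpha<1$ | $1$ | always |

## 4. Proofs

The letters $C,c,C_N$ denote positive constants that do not depend on $m$, $q$ or $b$. For complex $z$ we write $y=\operatorname{Im}z$ and

$$D_m(z)=\sum_{j=0}^m|p_j(z)|^2=\max\{|r(z)|^2:\ r\in P_m,\ \|r\|_K=1\}.$$

Polynomials in $P_m$ may have complex coefficients.

### 4.1. Known facts

The first three facts are classical [Akhiezer, 1965, Ch. 1–2; Freud, 1971, Ch. I–II].

**(F1)** The density $K$ is indeterminate if and only if $\sup_m\Lambda_m<\infty$.

**(F2)** For $m\ge1$, the zeros of $p_m$ are real and simple, and so are those of $tk_m(t,0)$. Each of these two sets carries a probability measure with the same moments as $K$ up to order $2m-1$.

**(F3)** (Chebyshev–Markov–Stieltjes.) If a probability measure has the same moments as $K$ up to order $2m$, then the two distribution functions differ at any point $x$ by at most $1/D_m(x)$.

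**(F4)** [Eichinger, Lukić and Simanek, 2021, Theorem 1.2.] Let $K$ be determinate, and continuous and positive at $0$. Put $\epsilon_m=1/(K(0)\Lambda_m)$. Then $k_m(\epsilon_mz,\epsilon_mw)/\Lambda_m\to\mathrm{sinc}(z-w)$, locally uniformly in complex $z$ and $w$.

**(F5)** [Garnett, 1981, Ch. II–III.] Let $(\mathcal Cg)(z)=\int g(t)(t-z)^{-1}dt$. If $g\in L_p$ with $1<p<\infty$, then $\mathcal Cg$ belongs to the Hardy spaces $H^p$ of the upper and lower half-planes. Its boundary values satisfy $\|(\mathcal Cg)_\pm\|_p\le C\|g\|_p$ and $(\mathcal Cg)_+-(\mathcal Cg)_-=2\pi ig$. A function $\Phi$ that belongs to $H^2$ in both half-planes equals $\mathcal C(\Phi_+-\Phi_-)/(2\pi i)$.

By the Cauchy–Schwarz inequality, $|\mathcal Cg(z)|\le(\pi/|y|)^{1/2}\|g\|_2$. If $g$ has all absolute moments and $\alpha_j(g)=0$ for $j<m$, then

$$r\,\mathcal Cg=\mathcal C(rg),\qquad r\in P_m,\tag{7}$$

because $(r(t)-r(z))/(t-z)$ is a polynomial in $t$ of degree less than $m$. For real $x$ put

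$$B_{m,x}(z)=(z-x)k_m(z,x),\qquad Y_{m,x}=\mathcal C(B_{m,x}K)=1+(z-x)\,\mathcal C(k_m(\cdot,x)K).\tag{8}$$

By the reproducing property of $k_m$, (7) applies to $g=B_{m,x}K$. For real $t$ we have $|t-x|/|t-z|\le|z-x|/|y|$. Applying the Cauchy–Schwarz inequality in (7) and maximizing over $r$, we get

$$|Y_{m,x}(z)|^2\le\frac{|z-x|^2D_m(x)}{y^2D_m(z)}.\tag{9}$$

### 4.2. Proof of Theorem 1

We have $\alpha_0(K_q^2)\le\|K\|_\infty\Lambda_q$, so the first statement follows from (F1).

Let $K$ be determinate. By the method of moments, the measures in (F2) carried by the zeros of $p_j$ converge weakly to $K(t)dt$. Fix $T$ with $\int_{-T}^TK>0$. The limit has no atoms, so the number $N_j$ of zeros of $p_j$ in $[-T,T]$ tends to infinity. For $y>0$,

$$|p_j(iy)|^2\ge(1+y^2/T^2)^{N_j}p_j(0)^2 .$$

Since $\Lambda_q\to\infty$, this gives $D_q(iy)/\Lambda_q\to\infty$. By (9), $Y_{q,0}(iy)\to0$. On the other hand, (8) gives $|Y_{q,0}(iy)-1|^2\le\pi y\,\alpha_0(K_q^2)$. Hence $\liminf\alpha_0(K_q^2)\ge1/(\pi y)$ for every $y>0$. ∎

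### 4.3. Auxiliary lemmas

From now on Assumption A holds. It implies that $K$ is rapidly decreasing, because

$$\gamma^2K(t)(1+|t|)^N\le\int(1+\gamma+|u|)^NK(u)du.$$

Our statements are invariant under rescaling of $K$. We may therefore assume that $K\le1$, that $K\ge\kappa>0$ on $[-2,2]$, and that for each $t$ we have $K\ge\gamma K(t)$ on $[t-1,t]$ or on $[t,t+1]$.

**Lemma 1.** *If $g$ is entire, $\sigma\ge1$ and $|w|\le1/(4\sigma)$, then*

$$|g(w)|\le C\int_{-1}^1\frac{\sigma|g(t)|}{1+\sigma^2t^2}dt+Ce^{-\sigma/2}\max_{|z|\le1}|g(z)|.$$

*Proof.* Let $\nu=\lceil\sigma\rceil$, so that $|w|\le1/(2\nu)$. Put

$$G(z)=g(z)(1-z^2)^\nu\Big(\frac{\sin(\nu(z-w)/4)}{\nu(z-w)/4}\Big)^2,\qquad I=\int_{-1}^1G(t)\frac{\sin2\nu(t-w)}{\pi(t-w)}dt.$$

Then $|I|$ is bounded by the first term in the statement, and $|G(w)|\ge\frac34|g(w)|$.

Move the path to the lower unit semicircle and write the sine as a difference of exponentials. Then move the term containing $e^{2i\nu(z-w)}$ to the upper semicircle. The residue contributes $G(w)$. On the unit circle $|1-z^2|=2|y|$, and $(2|y|e^{-2|y|})^\nu\le e^{-\nu}$. The squared factor in $G$ is at most $Ce^{\nu/2}$ there. Hence $|I-G(w)|\le Ce^{-\nu/2}\max_{|z|\le1}|g|$. ∎

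The next lemma shows that the single number $\Lambda_m$ controls polynomials of degree $m$ everywhere.

**Lemma 2.** *(i) $\log D_m(z)\le C\Lambda_m(1+|z|)^2$ for all complex $z$.*

*(ii) $D_m\ge c\Lambda_m$ on $[-1,1]$, and $D_m\le C\Lambda_m$ at all complex points within distance $c/\Lambda_m$ of $[-1,1]$.*

*(iii) $D_m(t)K(t)\le C\Lambda_m^2(1+|t|)^4$ for all real $t$.*

*Proof.* (i) Fix $x\in[-1,1]$. Put $\eta=1/(4\pi D_m(x))$ and $g(z)=\eta Y_{m,x}(z)/(3(z-x))$. For $y>0$ we have $|\mathcal C(k_m(\cdot,x)K)(z)|\le1/(2\sqrt{\eta y})$. By (8), $|g|\le1$ in the half-plane $\Pi=\{y>\eta/2\}$, and $|g(x+i\eta)|\ge1/6$.

Given $z_0$, let $Z=1+|\operatorname{Im}z_0|$ and let $I$ be the segment $\operatorname{Re}z_0+i[Z,Z+1]$. The $p_j$ have real zeros, so $D_m\ge D_m(z_0)$ on $I$. By (9), $|g|^2\le1/D_m(z_0)$ on $I$.

Consider the Green potential

$$u(z)=\int_I\log\Big(1+\frac{4(y-\eta/2)(\operatorname{Im}w-\eta/2)}{|z-w|^2}\Big)|dw|.$$

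It is bounded and continuous on $\overline\Pi$, harmonic in $\Pi\setminus I$, and zero on $\partial\Pi$. Direct estimation gives

$$u\le C_1Z\ \text{ on }I,\qquad u(x+i\eta)\ge c\eta Z(1+|z_0|)^{-2},$$

with an absolute constant $C_1$. By the maximum principle for subharmonic functions bounded above,

$$\log|g|^2+\frac{u}{C_1Z}\log D_m(z_0)\le0\quad\text{in }\Pi.$$

At the point $x+i\eta$ this yields

$$\log D_m(z_0)\le CD_m(x)(1+|z_0|)^2.\tag{10}$$

The case $x=0$ is (i).

(ii) Let $x,x'\in[-1,1]$ and let $r\in P_m$ with $\|r\|_K=1$. Apply Lemma 1 to $g(z)=r(x'+z)^2$ with $\sigma=C_2D_m(x)$. We have $\int_{-1}^1|g|\le1/\kappa$. By (10), the last term in Lemma 1 is bounded if $C_2$ is large. Thus $D_m(x'+w)\le CD_m(x)$ for $|w|\le c/D_m(x)$. The choices $x=0$ and $x'=w=0$ give the two bounds.

(iii) Let $K(t)>0$, and choose the sign so that $K\ge\gamma K(t)$ between $t$ and $t\pm1$. For $r$ as above put $g(z)=z\,r(t\pm z^2)^2$. Then $\int_{-1}^1|g|\le1/(\gamma K(t))$. Take $\sigma=C_3\Lambda_m(1+|t|)^2$ with $C_3$ large. Lemma 1 and (i) give $|g(w)|\le C\sigma/K(t)$ for $|w|\le1/(4\sigma)$. By Cauchy's estimate, $|r(t)|^2=|g'(0)|\le C\sigma^2/K(t)$. ∎

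We record three consequences. The first combines (ii) on $[-1,1]$ with (iii) outside. The second follows from (iii) and the rapid decrease of $K$. The third follows from (ii) and Cauchy's estimate.

$$D_m(t)K(t)\le C\Lambda_m(1+\Lambda_m|t|)^5,\tag{11}$$

$$|r(t)|K(t)\le C_N\Lambda_m\|r\|_K(1+|t|)^{-N},\qquad r\in P_m,\tag{12}$$

$$|k_m(t,0)|\le C\Lambda_m,\qquad|\partial_tk_m(t,0)|\le C\Lambda_m^2,\qquad|t|\le1.\tag{13}$$

We also need to control polynomials that may be as large as $1/K$, rather than $1/\sqrt K$.

**Lemma 3.** *For $m\ge1$ and $R\in P_{2m}$,*

$$\max_{|z|\le1}|R(z)|\le e^{C\Lambda_m}\big\|(1+|t|)^7RK\big\|_{4/3}.\tag{14}$$

*Moreover,*

$$\Lambda_{2m+1}\le C\Lambda_m,\qquad m\ge0.\tag{15}$$

*Proof.* Write $\Lambda=\Lambda_m$, $k=k_m(\cdot,0)$, $B=B_{m,0}$, $Y=Y_{m,0}$ and $Q=BY$. Let $\rho$ be the norm in (14).

By (7) and (F5), $z^jY$ belongs to $H^4$ in both half-planes for $j\le m$. Hence $RY^2$ belongs to $H^2$ in both half-planes. Since $Y_+^2-Y_-^2=2\pi iK(Q_++Q_-)$, we obtain

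$$RY^2=\mathcal C\big(RK(Q_++Q_-)\big).\tag{16}$$

By (7), $kY=\mathcal C(tk^2K)$. Therefore

$$Q=z\Lambda+z^2\mathcal C(k^2K)=\mathcal C(B^2K)-\alpha_1(k^2K).\tag{17}$$

The function $g=k^2K$ has integral $\Lambda$, and $0\le g\le C\Lambda^3(1+|t|)^4$ by Lemma 2(iii). We use the identity

$$\mathcal Cg(z)=\sum_{j=0}^4(z+i)^j\int\frac{g(t)dt}{(t+i)^{j+1}}+(z+i)^5\,\mathcal C\Big(\frac g{(t+i)^5}\Big)(z).$$

Together with (17) and (F5), it gives $\|(1+|t|)^{-7}Q_\pm\|_4\le C\Lambda^3$. Hölder's inequality in (16) now yields $|R(z)Y(z)^2|\le C\Lambda^3\rho/|y|$.

Next we bound $Y$ from below. By (13), $k\ge\Lambda/2$ on $[0,c/\Lambda]$, so $\int_0^1B^2K\ge c/\Lambda$. For $|z|=2$, (17) gives

$$|Q(z)|\ge|\operatorname{Im}Q(z)|=|y|\int\frac{B^2K}{|t-z|^2}dt\ge\frac{c|y|}\Lambda .$$

Also $|B(z)|\le e^{C\Lambda}$ by Lemma 2(i), so $|Y(z)|\ge|y|e^{-C\Lambda}$. Thus $|y|^3|R(z)|\le e^{C\Lambda}\rho$ on the circle $|z|=2$. On this circle $|z^2-4|=4|y|$. The maximum principle applied to $(z^2-4)^3R(z)$ proves (14).

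If $\|R\|_K=1$, then $\rho\le\|(1+|t|)^7\sqrt K\|_4\le C$. Lemma 1, applied to $R^2$ with $\sigma$ a large multiple of $\Lambda$, gives $|R(0)|^2\le C\Lambda$. Hence $\Lambda_{2m}\le C\Lambda_m$. Using this twice proves (15) for $m\ge1$. The case $m=0$ only affects the constant. ∎

**Lemma 4.** *There are real $\psi_m\in P_m$ with $\psi_m(0)=1$ such that, for all $m$, $N$ and $t$,*

$$\psi_m(t)^2K(t)\le C_N(1+\Lambda_m|t|)^{-N}.\tag{18}$$

*Proof.* If $\Lambda_m$ is bounded, take $\psi_m=1$. Otherwise take $\psi_0=1$, and for $m\ge1$ put $\Lambda=\Lambda_m$ and $F=k_m(\cdot,0)/\Lambda$.

Suppose that $[x',x'']\subset(0,1]$ contains no zero of $F$. By (F2), (F3), Lemma 2(ii) and (15),

$$\kappa(x''-x')\le\frac1{D_{m-1}(x')}+\frac1{D_{m-1}(x'')}\le\frac C\Lambda .$$

So there is a constant $A$ such that every closed subinterval of $(0,1]$ of length at least $A/\Lambda$ contains a zero of $F$.

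Let $J$ be the number of integers $j\ge0$ with $2\cdot4^jA/\Lambda\le1/2$. For $0\le j<J$ choose a zero $t_j\in[4^jA/\Lambda,\,2\cdot4^jA/\Lambda]$. Then $t_{j+1}\ge2t_j$. Define

$$\psi_m(t)=F(t)\Big/\prod_{j<J}(1-t/t_j).$$

Fix $t$, and call $j$ exceptional if $2^{-1/2}<t/t_j<2^{1/2}$. There is at most one exceptional index. If there is one, then $0<t<1$, and (13) gives

$$|F(t)|/|1-t/t_j|\le C\Lambda t_j\le C\Lambda t.$$

For the other indices, $|1-t/t_j|\ge(1-\theta_j)\max(1,|t|/t_j)$. Here $\theta_j=\min(t/t_j,t_j/t)$ if $t>0$, and $\theta_j=0$ otherwise. These $\theta_j$ are dominated by two geometric progressions with first term $2^{-1/2}$ and ratio $1/2$. Hence $\prod(1-\theta_j)\ge c$.

By (11), $F^2K\le D_mK/\Lambda\le C(1+\Lambda|t|)^5$. Whether or not there is an exceptional index, we get

$$\psi_m(t)^2K(t)\le C(1+\Lambda|t|)^5\prod_{j<J}\max(1,|t|/t_j)^{-2}.$$

Since $\max(1,|t|/t_j)\ge(1+\Lambda|t|)/(1+2\cdot4^jA)$, the first $N+5$ factors give (18) whenever $J\ge N+5$. As $\Lambda_m\to\infty$, only finitely many $m$ remain for each $N$. For these, (18) follows from the rapid decrease of $K$. ∎

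### 4.4. Proof of sufficiency in Theorem 2, and of Corollary 1

**(a) implies (b).** Let $m=\lfloor d_q/2\rfloor$ and $\Lambda=\Lambda_m$. By (a) and (15), $\Lambda_q\le C\Lambda_{d_q}\le C\Lambda$. Using (15) again, $\Lambda_{q+m}\le C\Lambda_{\max(q,m)}\le C\Lambda$. Put

$$U(t)=k_{q+m}(t,0)\psi_m(t)K(t),\qquad H(t)=\frac{p_q(t)K(t)}{\Lambda^q\alpha_q(p_qK)}.$$

Both are products of $K$ and a polynomial of degree at most $q+d_q$.

For $j\le q$, the polynomial $t^j\psi_m$ belongs to $P_{q+m}$, so $\alpha_j(U)$ is its value at zero. Thus $\alpha_0(U)=1$ and $\alpha_1(U)=\dots=\alpha_q(U)=0$. By (11), $k_{q+m}(t,0)^2K(t)\le C\Lambda^2(1+\Lambda|t|)^5$. Together with (18), this gives

$$|S_\Lambda U(t)|\le C_N(1+|t|)^{-N}.$$

The moments of $S_\Lambda H$ of orders $0,\dots,q$ are $0,\dots,0,1$. The number $\alpha_q(p_qK)$ is the $K$-norm of the monic orthogonal polynomial of degree $q$. It is at least $2\sqrt\kappa$, because every monic polynomial $r$ satisfies $\int_{-2}^2|r|\ge4$ (the Korkine–Zolotarev theorem). By (12),

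$$|S_\Lambda H(t)|\le C_N\Lambda^{-q}(1+|t|/\Lambda)^{-N}\le C_N\Lambda^{N-q}(1+|t|)^{-N}.$$

For $q\ge N$ this is at most $C_N(1+|t|)^{-N}$. The finitely many $q<N$ are covered by increasing $C_N$.

Finally, for a fixed $\lambda\ge1$ define

$$L_{q,b}=S_{\lambda\Lambda}\big(U+b\lambda^{-q}H\big).$$

This kernel belongs to $\mathcal K(q,d_q)$, has $q$th moment $b$, and satisfies the last bound in (2). Also $\alpha_0(L_{q,b}^2)\le C/\lambda$ with $C$ independent of $\lambda$. This is at most $v$ when $\lambda$ is large. ∎

**Proof of Corollary 1.** By (2), each of $\beta_j(L)$ and $\beta_j(L^2)$ is bounded uniformly in $q$ and $b$. We have

$$Ef_h(x,L)=\int L(t)f(x-ht)dt,$$

$$nh\cdot var(f_h(x,L))=\int L(t)^2f(x-ht)dt-h\,[Ef_h(x,L)]^2.\tag{19}$$

Taylor's formula gives (3) and (4) with $C_s'=\sup_{q,b}\beta_s(L_{q,b})/s!$. The left side of (5) is at most $h\beta_1(L^2)\|f'\|_\infty+h\beta_0(L)^2\|f\|_\infty^2$. ∎

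**(b) implies (c) and (d).** Statement (d) is immediate from (2). The argument just given uses only (2), so for $f\in\mathcal F_s$ and $q\ge s$ the mean squared error is at most $(C_s'h^s)^2+v/(nh)$. Taking $h=n^{-1/(2s+1)}$ proves (c) for every $s$. ∎

### 4.5. Proof of Theorem 3

Write $M=M_q=pK$, and put

$$m=q-1,\quad d=d_q,\quad\Lambda=\Lambda_m,\quad\epsilon=\frac1{K(0)\Lambda},\quad\theta=1+\sqrt\epsilon\,\|M\|_2 .$$

By (15), $\Lambda\to\infty$ and $\Lambda_{d+1}=o(\Lambda)$. In particular $K$ is determinate, so (F4) applies. We may assume that $m\ge8$ and $\epsilon\le1$. Note that $\|M\|_2\le C\theta\sqrt\Lambda$.

**Step 1. Two polynomials of low degree.** Let $P(z)=zp(z)$ and $Y=\mathcal C(tM)=1+z\,\mathcal CM$. For $x\in\{0,\epsilon/2\}$ write $B_x=B_{m,x}$ and $Y_x=Y_{m,x}$, and set

$$R_x(z)=P(z)Y_x(z)-B_x(z)Y(z)=\int\frac{P(z)B_x(t)-B_x(z)P(t)}{t-z}K(t)dt.$$

The integral shows that $R_x$ is a polynomial with $R_x(0)=-B_x(0)$. By (7), both $Y$ and $Y_x$ are $O(|z|^{-m-1})$ as $z\to\infty$ along the imaginary axis. Since $\deg P\le m+d+2$ and $\deg B_x\le m+1$, we get $\deg R_x\le d+1$.

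The same argument with $B_0$ in place of $P$ shows that $W=B_0Y_{\epsilon/2}-B_{\epsilon/2}Y_0$ is constant. By (F4),

$$W=-B_{\epsilon/2}(0)=\tfrac\epsilon2k_m(0,\epsilon/2)\to\frac1{\pi K(0)}.$$

From the definitions,

$$WP=B_0R_{\epsilon/2}-B_{\epsilon/2}R_0,\qquad R_{\epsilon/2}(0)=W,\qquad R_0(0)=0.\tag{20}$$

We will show that both polynomials $R_x$ are almost constant on the scale $\epsilon$.

**Step 2. A bound on the unit disc.** Almost everywhere on the real line,

$$R_xK=tM\,(Y_x)_+-B_xK\,Y_+ .$$

By Lemma 2(ii), $\|k_m(\cdot,x)\|_K^2=D_m(x)\le C\Lambda$. Hence (12) gives $|B_xK|\le C_N\Lambda^{3/2}(1+|t|)^{-N}$. By (7) and (F5),

$$\|(1+|t|)^8(Y_x)_+\|_4\le C\Lambda^{3/2},\qquad\|(1+|t|)^{-1}Y_+\|_2\le C(1+\|M\|_2).$$

Hölder's inequality gives $\|(1+|t|)^7R_xK\|_{4/3}\le C\theta\Lambda^2$. Now apply (14) with $d+1$ in place of $m$:

$$\max_{|z|\le1}|R_x(z)|\le C\theta\Lambda^2e^{C\Lambda_{d+1}}=\theta e^{o(\Lambda)}.\tag{21}$$

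**Step 3. A bound on $[-1,1]$.** Let $\omega(t)=\epsilon+|t|$. We use (8), (F5) and the inequality $K\ge\kappa$ on $[-1,1]$. In $L_2[-1,1]$, the functions $P/\omega$ and $Y_+/\omega$ have norms at most $C\theta\sqrt\Lambda$. The functions $B_x/\omega$ and $(Y_x)_+/\omega$ have norms at most $C\sqrt\Lambda$. Hence $\int_{-1}^1|R_x|\omega^{-2}\le C\theta\Lambda$. In terms of $\rho_q(z)=R_x(\epsilon z)/\theta$, this reads

$$\int_{|u|\le1/\epsilon}\frac{|\rho_q(u)|}{(1+|u|)^2}du\le C.\tag{22}$$

**Step 4. Passage to the limit.** Fix $\tau\in(0,1]$ and apply Lemma 1 to $R_x$ with $\sigma=\tau/\epsilon$. Since $\tau/(1+\tau^2u^2)\le2/(\tau(1+|u|)^2)$, the bounds (21) and (22) give

$$\max_{|z|\le1/(4\tau)}|\rho_q(z)|\le C/\tau+o(1),$$

with $C$ independent of $\tau$. So the $\rho_q$ form a normal family, and every limit $\rho$ satisfies $|\rho(z)|\le C(1+|z|)$. Such a $\rho$ is a polynomial of degree at most one. By (22), $\int|\rho(u)|(1+|u|)^{-2}du<\infty$, so $\rho$ is constant. Therefore, locally uniformly,

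$$R_x(\epsilon z)=R_x(0)+o(\theta).$$

By (F4), the functions $B_x(\epsilon z)$ are locally bounded. Hence (20) gives $P(\epsilon z)=B_0(\epsilon z)+o(\theta)$. We divide by $z$, using the maximum principle near zero, and obtain

$$\epsilon p(\epsilon z)=\epsilon k_m(\epsilon z,0)+o(\theta).$$

By (F4) and the continuity of $K$ at zero, $\epsilon M(\epsilon t)=\mathrm{sinc}\,t+o(\theta)$ locally uniformly. This is (6) with $\Lambda_{q-1}$ in place of $\Lambda_q$.

Apply this conclusion to $M=K_q$, for which $\theta$ is bounded by (15). At $t=0$ it gives $\Lambda_q/\Lambda_{q-1}\to1$. This proves (6).

**Step 5. The variance constant.** We have $\|G_q\|_2^2=\alpha_0(M_q^2)/(K(0)\Lambda_q)$. Along any subsequence where this is bounded, (6) and Fatou's lemma give $\liminf\|G_q\|_2^2\ge\int\mathrm{sinc}^2=1$.

For $M_q=K_q$, let $\epsilon_q$ be as in (F4). The probability densities

$$\phi_q(u)=\epsilon_qk_q(\epsilon_qu,0)^2K(\epsilon_qu)/\Lambda_q$$

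converge pointwise to $\mathrm{sinc}^2$. By Scheffé's lemma they converge in $L_1$. Hence $\alpha_0(K_q^2)/\Lambda_q=\int K(\epsilon_qu)\phi_q(u)du\to K(0)$. ∎

### 4.6. Proof of necessity in Theorem 2, and of Corollary 2

Suppose that (a) fails. We restrict $q$ to a sequence along which $\Lambda_q/\Lambda_{d_q}\to\infty$.

**Claim.** *If $\ell_q\in\mathcal K(q,d_q)$ is bounded in $L_2$, then a subsequence converges locally uniformly to $\ell(t)=\sin(\pi\tau t)/(\pi t)$ for some $\tau\ge0$.*

Indeed, write $\ell_q(t)=\tau_qG_q(\tau_qt)$ with $G_q$ as in Theorem 3. Then $\tau_q\|G_q\|_2^2$ is bounded and $\liminf\|G_q\|_2\ge1$. So $\tau_q(1+\|G_q\|_2)$ is bounded. Choose a subsequence with $\tau_q\to\tau$ and apply (6).

**Statement (d) fails.** Otherwise the claim applies to $L_q$. By Fatou's lemma $\int t^2\ell^2<\infty$, which forces $\tau=0$. Also $\int_{|t|>T}|L_q|\le(2\alpha_2(L_q^2)/T)^{1/2}$ for every $T$. Hence $\alpha_0(L_q)\to0$ along the subsequence. This contradicts $\alpha_0(L_q)=1$.

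**Statement (c) fails.** Suppose that $\sup_{q\ge s}\mathcal E_s(L_q)<A^2$. Put $\delta=n^{-1/(2s+1)}$, and fix $q\ge s$ for the moment. For all large $n$ there is $h$ such that the mean squared error of $f_h(0,L_q)$ is at most $A^2\delta^{2s}$ on $\mathcal F_s$. Let $\ell_{q,n}=S_{h/\delta}L_q$, so that $f_h(0,L_q)=f_\delta(0,\ell_{q,n})$.

Fix $f_0\in\mathcal F_s$ that equals a constant $\gamma_0\in(0,1)$ on $[-1,1]$. Let $g\in C_c^\infty$ satisfy $\int g=0$ and $\|g^{(s)}\|_\infty\le1$. Then $f_0+\delta^sg(-\cdot/\delta)$ belongs to $\mathcal F_s$ for $n\ge n(g)$, where $n(g)$ does not depend on $q$. The bias at each of these two densities is at most $A\delta^s$ in absolute value. Subtracting the two biases gives

$$\Big|\int\ell_{q,n}\,g-g(0)\Big|\le2A.\tag{23}$$

Some such $g$ has $g(0)>2A$. Hence $\|\ell_{q,n}\|_2^2=(\delta/h)\|L_q\|_2^2$ stays away from zero as $n\to\infty$, and so $h\to0$. The variance formula (19) at $f_0$ gives

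$$\gamma_0\int_{|t|\le1/\delta}\ell_{q,n}^2\le A^2+o(1).$$

The ratio of this integral to $\|\ell_{q,n}\|_2^2$ equals $\int_{|t|\le1/h}L_q^2\big/\|L_q\|_2^2$, which tends to $1$. We can therefore choose $n_q\ge q$ such that $\|\ell_{q,n_q}\|_2^2\le2A^2/\gamma_0$.

Now let $q\to\infty$ and apply the claim to $\ell_{q,n_q}$. By (23) and homogeneity,

$$\Big|\int\ell g-g(0)\Big|\le2A\|g^{(s)}\|_\infty\tag{24}$$

for all $g\in C_c^\infty$ with $\int g=0$. The restriction $\int g=0$ can be dropped. To see this, replace $g$ by $g-\alpha_0(g)S_T\varphi$, where $\varphi\in C_c^\infty$ and $\int\varphi=1$, and let $T\to\infty$. The correction tends to zero in $L_2$ and uniformly, and so does its $s$th derivative.

If $\tau=0$, then (24) fails for $g=\chi(\cdot/T)$, where $\chi\in C_c^\infty$, $\chi(0)=1$ and $T$ is large.

If $\tau>0$, take $g(t)=\chi_T(t)\sin(\pi\tau t)$. Here $\chi_T\ge0$ is smooth, equals $1$ on $[1,T]$, vanishes outside $[0,T+1]$, and has derivatives bounded uniformly in $T$. The right side of (24) stays bounded. The left side is at least $\int_1^T\sin^2(\pi\tau t)(\pi t)^{-1}dt$, which tends to infinity. This contradiction completes the proof of Theorem 2. ∎

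**Proof of Corollary 2.** (i) Choose $j$ with $2^j\varepsilon\ge1$. Then $q\le2^j(d_q+1)-1$, and $j$ applications of (15) give $\Lambda_q\le C^j\Lambda_{d_q}$.

(ii) For bounded $d_q$, statement (a) says that $\Lambda_q$ is bounded. Now apply (F1). ∎
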